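# Minimax Sparse Unit Rank Projection for High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the optimal direction $w_0=\Sigma^{-1}\ell$ of the sparse projection regression model can be estimated. Suppose that there are $n$ observations of $q$ responses, that $w_0$ has at most $s\ge2$ nonzero entries and length $\Delta$, and that $\Sigma$ is bandable with exponent $\alpha$. For standard designs, we show that the minimax squared error is of order

$$
\Delta^2\wedge\Big\{\frac sn\log\frac{eq}s+\Delta^2\,\frac{s\wedge k_*}n\log\frac{ek_*}{s\wedge k_*}\Big\},\qquad k_*=q\wedge n^{1/(2\alpha+1)},
$$

with no growth condition linking $n$, $q$, $s$ and $\Delta$. Thus the cost of not knowing $\Sigma$ stops increasing in $q$, and in $s$, beyond $k_*$. The result sharpens the main theorem of Sun, Zhu, Liu and Ibrahim (2015). For strong signals it also improves by a power of $n$ on the optimal rates known from sparse discriminant analysis. We derive it from an oracle inequality for a fast estimator that adapts to sparsity, signal strength and covariance decay. Matching lower bounds are proved for every decay profile.

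**Keywords:** adaptive estimation; bandable covariance; minimax rate; multivariate regression; projection regression; sparsity.

## 1 Introduction

In imaging genetics and related fields, one often asks whether a covariate affects any of a large number of correlated responses. One approach is to project the responses onto a single direction and test the projected model. Its success depends on how well the best direction can be learned from the data.

We consider the multivariate linear model

$$
y_i=\mathbf B^\top x_i+e_i,\qquad i=1,\dots,n, \tag{1}
$$

where $y_i\in\mathbb R^q$, $x_i\in\mathbb R^p$, and the errors have mean zero and covariance $\Sigma$. The number $p$ is fixed, while $q$ is arbitrary. For a $1\times p$ contrast $\mathbf C$, put $\ell=(\mathbf{CB})^\top$. The generalized heritability ratio of Sun et al. (2015) for testing $\ell=0$ is proportional to $(w^\top\ell)^2/w^\top\Sigma w$. It is maximized by $w_0=\Sigma^{-1}\ell$. We write $\Delta=\|w_0\|_2$.

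Sun et al. estimate $w_0$ by sparse unit rank projection (SURP), an $L_1$-penalized quadratic program built on the banded covariance estimator of Bickel and Levina (2008). When $w_0$ is $s$-sparse and $\Sigma$ is bandable with exponent $\alpha$, their Theorem 3.1 gives a squared error of order

$$
\frac{s\log(q\vee n)}n+s\Delta^2\Big\{\frac{\log(q\vee n)}n\Big\}^{\alpha/(\alpha+1)}. \tag{2}
$$

This leaves three issues: (i) the covariance error is multiplied by $s$ and grows with $q$; (ii) the tuning uses the unknown $\alpha$ and $\Delta$; and (iii) there is no lower bound.

The vector $w_0$ is also Fisher's discriminant direction, whose direct estimation was studied by Cai and Liu (2011) and Fan, Feng and Tong (2012). The sharpest results that we know of impose no decay on $\Sigma$. Cai and Zhang (2019) obtained an adaptive, rate-optimal estimator when $\Delta\gtrsim1$ and $\Delta^2s\log q=o(n)$. Fan, Weng and Zhou (2019) obtained the minimax squared error

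$$
\Delta^2\wedge\frac{(1+\Delta^2)\,s\log q}n \tag{3}
$$

under conditions that include $s\log q=o(n)$ and $s\lesssim q^{1-\delta}$. Their class bounds the diagonal of $\Sigma$ rather than its largest eigenvalue. A separate literature treats bandable matrices themselves. For large $q$, the optimal squared spectral norm error is $n^{-2\alpha/(2\alpha+1)}+(\log q)/n$ (Cai, Zhang and Zhou, 2010), and it can be attained adaptively (Cai and Yuan, 2012). Neither line of work gives the optimal rate when sparsity and bandability hold together, as they do in Sun et al.

This paper finds that rate. We construct an estimator that needs only products of $\Sigma$ with single vectors, each estimated from fresh data. A consistent estimator of $\Sigma$ is never required, so even $\log q\gg n$ is allowed. We prove an oracle inequality for every $w_0$ and every well-conditioned $\Sigma$, and show that it is sharp over sparse classes with an arbitrary covariance decay profile.

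Section 2 describes the estimator, and Section 3 states its properties. Section 4 compares the rates in examples, and Section 5 contains concluding remarks. Assumptions and proofs are collected in Section 6.

## 2 Adaptive Sparse Projection

### 2.1 Model Setup and Notation

Let $\mathbf X=(x_1,\dots,x_n)^\top$ and $\tau^2=\mathbf C(\mathbf X^\top\mathbf X)^{-1}\mathbf C^\top$. Sun et al. assume $\tau^2\asymp1/n$, whereas we allow any design of full rank. The eigenvalues of $\Sigma$ lie in $[\varepsilon_0,1/\varepsilon_0]$, and the errors are sub-Gaussian with constant $K$; see Assumptions A1–A3. The bounds $\varepsilon_0$ and $K$ are treated as known.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_0$ for the number of nonzero entries of $v$. The vector $v_U$ agrees with $v$ on the set $U$ and vanishes elsewhere. For integers $t\ge0$, let $\|v\|_{(t)}=\max_{|U|\le t}\|v_U\|$. Departures from sparsity and from bandedness are measured by

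$$
\nu_s=\min_{|S|=s}\|(w_0)_{S^c}\|,\qquad b_k=b_k(\Sigma)=\max_j\sum_{j':|j'-j|>k}|\sigma_{jj'}| .
$$

Note that $\nu_0=\Delta$ and $b_q=0$. For real $t\ge0$ and $d>0$, define

$$
H(t,d)=\int_0^t\{\log(d/x)\}_+\,dx=(t\wedge d)\log\frac{ed}{t\wedge d},\qquad H(0,d)=0 .
$$

The function $H$ is nondecreasing in both arguments. It is concave, and hence subadditive, in $t$. Moreover,

$$
H(ct,cd)=cH(t,d),\quad H(t,2d)\le2H(t,d),\quad \log(ed)\le H(t,d)\le d, \tag{4}
$$

where $c>0$ and the last pair of inequalities holds for $t,d\ge1$.

### 2.2 Dividing the Sample

We first separate the information about $\ell$ from the information about $\Sigma$.

**Proposition 2.1** *Under A1–A3, let $n\ge4p$ and $m=\lfloor\lfloor n/2\rfloor/(p+1)\rfloor$. There are mutually independent linear combinations $\hat\ell,z_1,\dots,z_m$ of the $y_i$, with coefficients computable from $(\mathbf X,\mathbf C)$, such that the $z_i$ satisfy A3 and*

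$$
\mathbb E\exp\{u^\top(\hat\ell-\ell)\}\le\exp(2K^2\tau^2\|u\|^2)\quad\text{for all }u .
$$

Let $J=\lceil\varepsilon_0^{-2}\log n\rceil$. From the $z_i$ we form disjoint batches of sizes

$$
N_0=\lfloor m/2\rfloor,\qquad N_j=\Big\lfloor\frac m{4(J-j+1)^2}\Big\rfloor,\quad1\le j\le J .
$$

These sizes sum to at most $m$. If $n<4p$ or $N_1=0$, we set $\hat w=0$; this happens only for $n$ below a constant depending on $(\varepsilon_0,p)$. Otherwise, let $\hat\Sigma_j$ be the average of $z_iz_i^\top$ over batch $j$, and define the truncated product

$$
\Gamma_j(v)=\hat\Sigma_jv\;\mathbf 1\{v^\top\hat\Sigma_jv\le2\|v\|^2/\varepsilon_0\}.
$$

### 2.3 Localized Iterative Thresholding

Given a bandwidth $k$, divide $\{1,\dots,q\}$ into consecutive blocks $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Let $I_h^+$ be the union of $I_h$ and its adjacent blocks. Put

$$
G_{jk}(v)=\sum_h\{\Gamma_j(v_{I_h^+})\}_{I_h},\qquad\Sigma^{[k]}v=\sum_h(\Sigma v_{I_h^+})_{I_h}.
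$$

Here $\Sigma^{[k]}$ is the block tridiagonal part of $\Sigma$, a pattern used for covariance estimation by Cai and Zhang (2016). The matrix $\Sigma-\Sigma^{[k]}$ is symmetric and contains only entries of $\Sigma$ at lags exceeding $k$. Hence $\|\Sigma-\Sigma^{[k]}\|\le b_k$.

Fix a constant $A\ge8L$, where $L=L(\varepsilon_0,K)$ is given by Lemma 6.2. In place of the unknown $\Delta$ we use

$$
R=\varepsilon_0^{-1}\max_{0\le t\le q}\big\{\|\hat\ell\|_{(t)}-A\tau\sqrt{H(t,q)}\big\}\ \ge0. \tag{5}
$$

Finally, set $M=2/\varepsilon_0^2$ and

$$
r_{jk}(t)=A\{\tau^2H(t,q)+R^2H(t,k)/N_j\}^{1/2}.
$$

**Algorithm 1** (bandwidth $k$)

a. Set $w^{(0)}=0$.

b. For $j=1,\dots,J$:

- (b.1) Compute $f=w^{(j-1)}-\varepsilon_0\{G_{jk}(w^{(j-1)})-\hat\ell\}$.
- (b.2) Choose $\hat U\subset\{1,\dots,q\}$ to maximize $\|f_U\|^2-M^2r_{jk}(|U|)^2$.
- (b.3) Let $w^{(j)}$ be the Euclidean projection of $f_{\hat U}$ onto $\{w:\|w\|\le R\}$.

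c. Return $\hat w_k=w^{(J)}$.

Step (b.2) requires one sort, and ties are broken by a fixed rule. It is a complexity-penalized thresholding step of the kind studied by Birgé and Massart (2001). For iterative hard thresholding, see Blumensath and Davies (2009) and Jain, Tewari and Kar (2014). Mini-batch and adaptive versions appear in Murata and Suzuki (2018) and Ndaoud (2020). The feature specific to our problem is the second term of $r_{jk}$, which involves $k$ instead of $q$ and is constant for $t\ge k$.

### 2.4 Tuning Parameter Selection

We select $k$ from $\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2q\rceil}\}$ by comparing candidates along their normalized differences, an idea used for aggregation by Goldenshluger (2009). Throughout, $0/\|0\|=0$. Define

$$
F_{kk'}=\frac{(\hat w_k-\hat w_{k'})^\top}{\|\hat w_k-\hat w_{k'}\|}\{\Gamma_0(\hat w_k+\hat w_{k'})-2\hat\ell\},
$$

$$
\pi_k=A\tau\sqrt{H(\|\hat w_k\|_0,q)}+AR\sqrt{(\log k)/N_0}.
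$$

Our estimator is $\hat w=\hat w_{\hat k}$, where $\hat k\in\mathcal K$ minimizes

$$
\operatorname{crit}(k)=\pi_k+\max_{k'\in\mathcal K}(F_{kk'}-\pi_{k'}). \tag{6}
$$

Each product $G_{jk}(v)$ can be computed from the $z_i$ in $O(N_jq)$ operations. Once the sample is divided, the whole procedure therefore takes $O\{nq\log^2(eq)\}$ operations.

## 3 Minimax Theory

We ask how close $\hat w$ is to $w_0$, and whether any estimator can be closer. Theorems 3.1 and 3.2 answer these questions. Unless stated otherwise, constants depend only on $(\varepsilon_0,K,p,A)$.

**Theorem 3.1** *Assume A1–A3, and put*

$$
\mathcal O=\min_{0\le s\le q,\ 1\le k\le q}\Big[\nu_s^2+\tau^2H(s,q)+\Delta^2\Big\{\frac{H(s,k)}n+b_k^2\Big\}\Big].
$$

*For every $x\ge1$, with probability at least $1-e^{-x}$,*

$$
\|\hat w-w_0\|^2\le C\{\mathcal O+(\tau^2+\Delta^2/n)\,x\}. \tag{7}
$$

*Consequently, $\mathbb E\|\hat w-w_0\|^2\le C(\mathcal O+\tau^2+\Delta^2/n)$.*

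Theorem 3.1 assumes neither sparsity nor bandability. In particular, it covers approximately sparse directions.

To state its optimality, let $\infty\ge a_1\ge\dots\ge a_q=0$ be any decay profile. Define

$$
\Theta(s,\Delta,a)=\{(\mathbf B,\Sigma):\ \text{A2 holds},\ b_k(\Sigma)\le a_k\ (1\le k\le q),\ \|w_0\|_0\le s,\ \|w_0\|=\Delta\}
$$

and

$$
\phi=\min_{1\le k\le q}\Big\{\frac{H(s,k)}n+a_k^2\Big\},\qquad\Psi=\Delta^2\wedge\{\tau^2H(s,q)+\Delta^2\phi\}.
$$

**Theorem 3.2** *Assume A1, and let the errors be independent and Gaussian. For all $2\le s\le q$, all $\Delta>0$ and every profile $a$,*

$$
\inf_{\tilde w}\sup_{\Theta(s,\Delta,a)}\mathbb E\|\tilde w-w_0\|^2\asymp\Psi,\qquad
\inf_{\tilde d}\sup_{\Theta(s,\Delta,a)}\mathbb E\Big\|\tilde d-\frac{w_0}{\|w_0\|}\Big\|^2\asymp\frac\Psi{\Delta^2},
$$

*where the infima are over all estimators and the constants depend only on $(\varepsilon_0,p)$. The first rate is attained by $\hat w$ when $\Delta\ge\tau$, and by the zero estimator when $\Delta<\tau$. The second is attained by $\hat w/\|\hat w\|$ for every $\Delta>0$.*

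The class $\mathscr U(\varepsilon_0,\alpha,C_1)$ of Sun et al. corresponds to polynomial decay, for which the rate is explicit.

**Corollary 3.3** *Let $a_k=C_1k^{-\alpha}$ for $1\le k<q$, where $\alpha,C_1>0$, and put $k_*=q\wedge n^{1/(2\alpha+1)}$. Then, with constants depending only on $(\alpha,C_1)$,*

$$
\Psi\asymp\Delta^2\wedge\Big\{\tau^2s\log\frac{eq}s+\frac{\Delta^2}nH(s,k_*)\Big\},\qquad
H(s,k_*)=\begin{cases}s\log(ek_*/s),&s\le k_*,\\ k_*,&s>k_*.\end{cases} \tag{8}
$$

The first term in braces is present even when $\Sigma=\mathbf I$ is known. The second is the cost of not knowing $\Sigma$. It is at most $\Delta^2n^{-2\alpha/(2\alpha+1)}$, whatever the values of $s$ and $q$.

For a comparison at the confidence level of Sun et al., take $\tau^2\asymp1/n$ and $x=\eta\log(q\vee n)$ with $\eta$ fixed. Then (7) gives

$$
\|\hat w-w_0\|^2\lesssim\frac{s\log(q\vee n)}n+\Delta^2\,\frac{H(s,k_*)+\log(q\vee n)}n .
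$$

When $\log q\le n$, the second term is smaller than its counterpart in (2) by a factor of order at least $s$.

**Remark** Without decay, that is, with $a_k=\infty$ for $k<q$, Theorem 3.2 gives the rate $\Delta^2\wedge\{(\tau^2+\Delta^2/n)s\log(eq/s)\}$. Under A2, this extends (3) to all $2\le s\le q$ and removes its growth conditions. The same estimator thus loses nothing in rate when the ordering of the responses is uninformative.

**Remark** Retuning SURP recovers part of the improvement. Let $\hat w_\lambda$ minimize $w^\top\tilde\Sigma w/2-w^\top\hat\ell+\lambda\|w\|_1$, where $\lambda_{\min}(\tilde\Sigma)\ge\varepsilon_0/2$ and $\lambda\ge\|\hat\ell-\ell\|_\infty$. Let $S$ be the support of $w_0$, with $|S|\le s$, and put $v=\hat w_\lambda-w_0$. The optimality conditions give

$$
v^\top\tilde\Sigma v\le v^\top(\Sigma-\tilde\Sigma)w_0+2\lambda\|v_S\|_1,
$$

so $\|v\|\le2\varepsilon_0^{-1}(\Delta\|\tilde\Sigma-\Sigma\|+2\lambda\sqrt s)$. Suppose that $\tau^2\asymp1/n$ and $\log q=o(n)$. The estimator of Cai, Zhang and Zhou (2010) then yields a squared error of order

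$$
\frac{s\log q}n+\Delta^2\Big\{n^{-2\alpha/(2\alpha+1)}+\frac{\log q}n\Big\} \tag{9}
$$

in probability. This can still exceed (8) by a power of $n$, as the next section shows.

## 4 Examples

Table 1 evaluates the four bounds when $\tau^2\asymp1/n$. In the first two settings $\Delta^2=s$, as happens when the nonzero entries of $w_0$ are $\pm1$. The third has a few strong effects among very many responses.

**Table 1.** Orders of the squared error bounds, calculated from the formulas.

| Setting | SURP (2) | No decay (3) | Spectral norm (9) | Minimax (8) |
|---|---|---|---|---|
| $\alpha=2$, $q=n^2$, $s=\Delta^2=n^{1/2}$ | $n^{1/3}\log^{2/3}n$ | $\log n$ | $n^{-3/10}$ | $n^{-3/10}$ |
| $\alpha=1/2$, $q=n^2$, $s=\Delta^2=n^{1/4}$ | $n^{1/6}\log^{1/3}n$ | $n^{-1/2}\log n$ | $n^{-1/4}$ | $n^{-1/2}\log n$ |
| $\alpha=2$, $\log q=\Delta^2=n^{1/2}$, $s=2$ | $n^{1/6}$ | $1$ | $1$ | $n^{-1/2}\log n$ |

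In the first setting, neither of the earlier bounds (2) and (3) gives consistency. In the third, only (8) does. The estimator $\hat w$ attains the last column in all three settings without knowing which one holds.

## 5 Discussion

We have determined, up to constants, the minimax risk for sparse unit rank projection under any covariance decay profile, and we have attained it adaptively. The upper bound rests on Lemma 6.3. There the error from each block of $\Sigma$ is weighted by the mass of the current iterate near that block. Block errors are therefore averaged rather than maximized, which removes $\log q$ from the covariance term.

The procedure uses the bounds $\varepsilon_0$ and $K$. Its constants are conservative, and we have not studied its numerical performance. Lower bounds for approximately sparse classes, heavy-tailed errors, and the power of the resulting test are not treated here.

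## 6 Assumptions and Proofs

We work under the following conditions.

**Assumption A1.** The design $\mathbf X$ is nonrandom with rank $p$, and $\mathbf C\ne0$.

**Assumption A2.** $\varepsilon_0\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le1/\varepsilon_0$, where $0<\varepsilon_0<1$.

**Assumption A3.** The $e_i$ are independent, with mean zero and covariance $\Sigma$, and $\mathbb E\exp(u^\top e_i)\le\exp(K^2\|u\|^2/2)$ for all $u$.

**Remark** Under A2, Gaussian errors satisfy A3 with $K^2=1/\varepsilon_0$. The proof of (2) in Sun et al. also relies on Gaussian tail bounds.

We write $\|Z\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(Z^2/c^2)\le2\}$. We use the standard equivalence, up to absolute constants, between bounds on this norm and sub-Gaussian tail bounds or, for centered variables, moment generating function bounds (Vershynin, 2018, Proposition 2.5.2). The auxiliary lemmas follow the main proofs.

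**Proof of Proposition 2.1** Consider a subsample of size $n'>p$ for which $\mathbf Q=\sum x_ix_i^\top$ is invertible. Put

$$
V=\mathbf{CQ}^{-1}\mathbf C^\top,\qquad c_i=\mathbf{CQ}^{-1}x_i,\qquad h_i=x_i^\top\mathbf Q^{-1}x_i\in[0,1].
$$

Then $\sum c_i^2=V$ and $\sum(1-h_i)=n'-p$. Hence some $i$ has $h_i<1$ and $c_i^2/(1-h_i)\le V/(n'-p)$. By the Sherman–Morrison formula, deleting this observation preserves invertibility and increases $V$ by $c_i^2/(1-h_i)$. This is the greedy deletion step used in matrix subset selection (see Avron and Boutsidis, 2013).

Start from the full sample and delete until $\lceil n/2\rceil$ observations remain. The factors $(n'-p+1)/(n'-p)$ telescope, so at the end

$$
V\le\tau^2\frac{n-p+1}{\lceil n/2\rceil-p+1}\le4\tau^2 .
$$

Let $\hat\ell=\sum c_iy_i$, computed on the remaining observations. Then $\hat\ell-\ell=\sum c_ie_i$, and A3 gives the stated bound.

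From the deleted observations form $m$ disjoint groups of size $p+1$. In each group choose numbers $g_i$ with $\sum g_i^2=1$ and $\sum g_ix_i=0$. The vector $z=\sum g_iy_i=\sum g_ie_i$ satisfies A3. Independence holds because disjoint sets of observations are used. ∎

**Proof of Theorem 3.1** If $\hat w$ was set to zero in Section 2.2, then $n$ is bounded and (7) is immediate. Otherwise,

$$
N_0\ge cn,\qquad N_j\ge cn/(J-j+1)^2\quad(1\le j\le J).
$$

First, we control the radius. By Lemmas 6.1 and 6.2, there is $Z_0\ge0$ with $\|Z_0\|_{\psi_2}\le C$ such that

$$
\|\hat\ell-\ell\|_{(t)}\le4L\tau\sqrt{H(t,q)}+\tau Z_0\quad\text{for all }t. \tag{10}
$$

Since $\|\ell\|\le\Delta/\varepsilon_0$, definition (5) gives

$$
R\le C(\Delta+\tau Z_0). \tag{11}
$$

Fix $1\le s\le q$ and a set $S$ of size $s$ attaining $\nu_s$. Put

$$
D=\nu_s+\tau\sqrt{H(s,q)}+\tau Z_0 .
$$

Splitting $w_0$ into its parts on $S$ and $S^c$ and using A2, we get $\|\ell_S\|\ge\varepsilon_0(\Delta-\nu_s)-\nu_s/\varepsilon_0$. Taking $t=s$ in (5) and using (10) then yields

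$$
(\Delta-R)_+\le CD. \tag{12}
$$

Second, we analyze Algorithm 1 for a fixed $k\in\mathcal K$. In iteration $j$, write $v=w^{(j-1)}$, so that $\|v\|\le R$. Then

$$
f-w_0=(\mathbf I-\varepsilon_0\Sigma)(v-w_0)+\varepsilon_0(\Sigma-\Sigma^{[k]})v-\varepsilon_0\{G_{jk}(v)-\Sigma^{[k]}v\}+\varepsilon_0(\hat\ell-\ell).
$$

The vector $v$ is independent of batch $j$. Lemma 6.3, applied conditionally on $v$, provides a variable $Z_{jk}\ge0$ with $\mathbb E\{\exp(Z_{jk}^2/C^2)\mid v\}\le2$. Hence $\|Z_{jk}\|_{\psi_2}\le C$ unconditionally. Also $\|\mathbf I-\varepsilon_0\Sigma\|\le1-\varepsilon_0^2$. By the Cauchy–Schwarz inequality and $A\ge8L$,

$$
4L\tau\sqrt{H(t,q)}+4\sqrt3LR\sqrt{H(t,k)/N_j}\le r_{jk}(t).
$$

It follows that $\|f-w_0\|_{(t)}\le r_{jk}(t)+g_j$ for all $t$, where

$$
g_j=(1-\varepsilon_0^2)\|v-w_0\|+Rb_k+\tau Z_0+RN_j^{-1/2}Z_{jk}.
$$

The function $r_{jk}^2$ is nondecreasing and subadditive, so Lemma 6.4 applies to step (b.2). The projection in (b.3) is nonexpansive and moves $w_0$ by $(\Delta-R)_+$. It therefore adds at most $CD$ to the error, and it does not enlarge the support. Moreover,

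$$
\frac M{M-1}(1-\varepsilon_0^2)=\frac{1-\varepsilon_0^2}{1-\varepsilon_0^2/2}\le\rho:=1-\varepsilon_0^2/2 .
$$

Let $\omega_j=\max\{\|w^{(j)}-w_0\|,\ A\tau H(\|w^{(j)}\|_0,q)^{1/2}\}$. The two conclusions of Lemma 6.4 give

$$
\omega_j\le\rho\,\omega_{j-1}+C\big[D+Rb_k+RN_j^{-1/2}\{\sqrt{H(s,k)}+Z_{jk}\}\big].
$$

Here $\omega_0=\Delta\le R+CD$, $\rho^J\le n^{-1/2}$, and $\sum_j(J-j+1)\rho^{J-j}\le C$. We iterate the recursion and use $H(s,k)\ge1+\log k$ to obtain

$$
\|\hat w_k-w_0\|+\pi_k\le C\big[D+Rb_k+Rn^{-1/2}\{\sqrt{H(s,k)}+\bar Z_k\}\big], \tag{13}
$$

where $\bar Z_k=\sum_j(J-j+1)\rho^{J-j}Z_{jk}$. By the triangle inequality, $\|\bar Z_k\|_{\psi_2}\le C$.

Third, we analyze the selection rule. Put $d_k=\|\Sigma^{1/2}(\hat w_k-w_0)\|$, and let $u_{kk'}$ be the normalized difference in the definition of $F_{kk'}$. The population version of $F_{kk'}$ is

$$
F^*_{kk'}=u_{kk'}^\top\{\Sigma(\hat w_k+\hat w_{k'})-2\ell\}=\frac{d_k^2-d_{k'}^2}{\|\hat w_k-\hat w_{k'}\|},
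$$

read as zero when the two candidates coincide. By A2,

$$
\varepsilon_0^{1/2}|d_k-d_{k'}|\le\|\hat w_k-\hat w_{k'}\|\le\varepsilon_0^{-1/2}(d_k+d_{k'}).
$$

Therefore

$$
F^*_{kk'}\le2\varepsilon_0^{-1/2}d_k\ \text{ always},\qquad F^*_{kk'}\ge\varepsilon_0^{1/2}(d_k-d_{k'})\ \text{ if }d_k>d_{k'}. \tag{14}
$$

Define $\zeta_{kk'}$ by

$$
u_{kk'}^\top\{\Gamma_0(\hat w_k+\hat w_{k'})-\Sigma(\hat w_k+\hat w_{k'})\}=RN_0^{-1/2}\zeta_{kk'},
$$

with $\zeta_{kk'}=0$ if $R=0$. The candidates and $R$ are independent of batch $0$. Conditionally on them, Lemma 6.2 gives $\|\zeta_{kk'}\|_{\psi_2}\le2L$. Let

$$
Z'=\max_{k,k'\in\mathcal K}\{|\zeta_{kk'}|-2L\sqrt{\log(kk')}\}_+ .
$$

For $y>0$,

$$
\mathbb P(Z'>2Ly)\le\sum_{k,k'\in\mathcal K}\frac2{kk'}e^{-y^2}\le8e^{-y^2},
$$

so $\|Z'\|_{\psi_2}\le C$.

The vector $u_{kk'}$ has at most $\|\hat w_k\|_0+\|\hat w_{k'}\|_0$ nonzero entries. Since (10) holds for all supports simultaneously, it bounds $u_{kk'}^\top(\hat\ell-\ell)$ even though the candidates depend on $\hat\ell$. By subadditivity of $H$, for all $k,k'\in\mathcal K$,

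$$
|F_{kk'}-F^*_{kk'}|\le\pi_k+\pi_{k'}+W,\qquad W=2\tau Z_0+RN_0^{-1/2}Z'.
$$

Together with (6) and (14), this gives

$$
\operatorname{crit}(k)\le2\varepsilon_0^{-1/2}d_k+2\pi_k+W .
$$

If $d_{\hat k}>d_k$, it also gives

$$
\operatorname{crit}(\hat k)\ge\pi_{\hat k}+F_{\hat kk}-\pi_k\ge\varepsilon_0^{1/2}(d_{\hat k}-d_k)-2\pi_k-W .
$$

Since $\operatorname{crit}(\hat k)\le\operatorname{crit}(k)$, we conclude, whether or not $d_{\hat k}>d_k$, that

$$
\|\hat w-w_0\|\le C(\|\hat w_k-w_0\|+\pi_k+W). \tag{15}
$$

Finally, put $\delta=b_k+n^{-1/2}\{\sqrt{H(s,k)}+\bar Z_k+Z'\}$. By (13) and (15), $\|\hat w-w_0\|\le C(D+R\delta)$. By (12), we also have $\|\hat w-w_0\|\le R+\Delta\le2R+CD$. Combining these bounds with (11) gives

$$
\|\hat w-w_0\|\le C\{D+R(1\wedge\delta)\}\le C'(D+\Delta\delta). \tag{16}
$$

For $s=0$, the final bound in (16) follows directly from (11), because $\nu_0=\Delta$ and $\|\hat w-w_0\|\le R+\Delta$.

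Now take the nonrandom pair $(s,k)$ attaining $\mathcal O$, and round $k$ up to an element of $\mathcal K$. Rounding does not increase $b_k$, and by (4) it at most doubles $H(s,k)$. For $x\ge1$, we have $Z_0+\bar Z_k+Z'\le C\sqrt x$ with probability at least $1-e^{-x}$. Squaring (16) proves (7), and integrating the tail proves the bound in expectation. ∎

**Proof of Theorem 3.2** For the upper bounds, take $K^2=1/\varepsilon_0$ and $A=8L$. On $\Theta(s,\Delta,a)$ we have $\mathcal O\le\Psi$, as is seen by using either sparsity $s$ or the pair $(0,q)$ in the definition of $\mathcal O$. If $\Delta\ge\tau$, then (4) gives $\tau^2+\Delta^2/n\le2\Psi$, and Theorem 3.1 applies. If $\Delta<\tau$, then $\Psi=\Delta^2$, which is the risk of the zero estimator. In both cases the bound for the direction follows from

$$
\Big\|\frac{\hat w}{\|\hat w\|}-\frac{w_0}\Delta\Big\|\le2\Big(1\wedge\frac{\|\hat w-w_0\|}\Delta\Big).
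$$

It suffices to prove the lower bound for $w_0$, since $\Delta\tilde d$ is an estimator of $w_0$. We use Birgé's lemma (Massart, 2007, Corollary 2.18). For probability measures $P_0,\dots,P_N$ with $N\ge1$, and disjoint events $E_0,\dots,E_N$, it states that

$$
\min_iP_i(E_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{N^{-1}\sum_{i=1}^N\mathrm{KL}(P_i,P_0)}{\log(N+1)}\Big\}.
$$

Given $2\le k\le q$, let $t=\lfloor(s\wedge k)/2\rfloor$. Let $u$ have its first $t$ entries equal to $t^{-1/2}$ and the others zero. Let $\mathcal V$ be the set of Lemma 6.5, placed on coordinates $t+1,\dots,k$. Since $t\ge(s\wedge k)/3$ and $k-t\ge k/2\ge t$, (4) gives

$$
\log|\mathcal V|\ge H(s,k)/45 .
$$

For $0<\epsilon\le1/2$, define

$$
w_v=\Delta(u+\epsilon v)/\sqrt{1+\epsilon^2},\qquad v\in\mathcal V .
$$

These vectors are $s$-sparse, have length $\Delta$, and are at least $\Delta\epsilon/2$ apart. Suppose that they are the values of $w_0$ at points of $\Theta(s,\Delta,a)$ whose pairwise divergences are at most $H(s,k)/90$. Birgé's lemma, applied to the events $\{\|\tilde w-w_v\|<\Delta\epsilon/4\}$, then gives

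$$
\inf_{\tilde w}\sup_{\Theta(s,\Delta,a)}\mathbb E\|\tilde w-w_0\|^2\ge\frac{\Delta^2\epsilon^2}{16(2e+1)}. \tag{17}
$$

We construct two such families. Put $c_1=\min\{1/270,(1-\varepsilon_0)^2\}$ and $\mathbf B(\ell)=\tau^{-2}(\mathbf X^\top\mathbf X)^{-1}\mathbf C^\top\ell^\top$. Then $\mathbf{CB}(\ell)=\ell^\top$ and $\|\mathbf{XB}(\ell)\|_F=\|\ell\|/\tau$.

In the first family, the mean varies. Take $k=q$, $\Sigma=\mathbf I$, $\mathbf B=\mathbf B(w_v)$ and $\epsilon^2=c_1\min\{1,\tau^2H(s,q)/\Delta^2\}$. The divergences are

$$
\|w_v-w_{v'}\|^2/(2\tau^2)\le2c_1H(s,q)\le H(s,q)/90 .
$$

By (17), the minimax risk is at least $c\min\{\Delta^2,\tau^2H(s,q)\}$.

In the second family, the covariance varies. Let $k$ be the smallest integer in $\{2,\dots,q\}$ with $a_k^2\le H(s,k)/n$. It exists because $a_q=0$, and it satisfies $\phi\le2H(s,k)/n$. Take $\epsilon^2=c_1\min\{1,H(s,k)/n\}$. Fix $\ell=\Delta u/\sqrt{1+\epsilon^2}$ and $\mathbf B=\mathbf B(\ell)$, and set

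$$
\Sigma_v^{-1}=\mathbf I+\epsilon(uv^\top+vu^\top).
$$

Then $\Sigma_v^{-1}\ell=w_v$. The eigenvalues of $\Sigma_v$ belong to $\{1,(1\pm\epsilon)^{-1}\}$, so A2 holds because $\epsilon\le1-\varepsilon_0$. Explicitly,

$$
\Sigma_v-\mathbf I=\frac{\epsilon^2(uu^\top+vv^\top)-\epsilon(uv^\top+vu^\top)}{1-\epsilon^2}.
$$

This matrix is supported on the first $k$ coordinates, and its absolute row sums are at most $\epsilon/(1-\epsilon)\le2\epsilon$. Thus $b_{k'}(\Sigma_v)=0$ for $k'\ge k-1$. If $1\le k'\le k-2$, then $k\ge3$, and the minimality of $k$ together with (4) gives

$$
a_{k'}^2\ge a_{k-1}^2>\frac{H(s,k-1)}n\ge\frac{H(s,k)}{2n}\ge4\epsilon^2\ge b_{k'}(\Sigma_v)^2 .
$$

Hence the family lies in $\Theta(s,\Delta,a)$.

All the $\Sigma_v$ have the same determinant, and $\Sigma_vu=(u-\epsilon v)/(1-\epsilon^2)$. The divergences are therefore

$$
\frac n2\operatorname{tr}\{(\Sigma_{v'}^{-1}-\Sigma_v^{-1})\Sigma_v\}
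=n\epsilon(v'-v)^\top\Sigma_vu=\frac{n\epsilon^2(1-v^\top v')}{1-\epsilon^2}\le3n\epsilon^2\le\frac{H(s,k)}{90}.
$$

By (17), the minimax risk is at least $c\Delta^2(1\wedge\phi)$. The larger of the two lower bounds is at least a constant multiple of $\Psi$. ∎

**Proof of Corollary 3.3** We show that $\phi\asymp H(s,k_*)/n$. Put $\kappa=n^{1/(2\alpha+1)}$, so that $\kappa^{-2\alpha}=\kappa/n$. If $k\ge k_*$, then $H(s,k)\ge H(s,k_*)$. If $k<k_*$, then $a_k^2\ge C_1^2\kappa/n\ge C_1^2H(s,k_*)/n$. This proves the lower bound.

For the upper bound, take $k=q$ if $q\le\kappa$. Otherwise $k_*=\kappa$, and we put

$$
t=s\wedge\kappa,\qquad \bar k=\kappa(\kappa/t)^{1/(2\alpha)},\qquad k=q\wedge\lceil\bar k\rceil .
$$

Then $a_k^2\le C_1^2t/n\le C_1^2H(s,\kappa)/n$ and $H(s,k)\le2H(s,\bar k)$. If $s\ge\kappa$, then $\bar k=\kappa$. If $s<\kappa$, then

$$
H(s,\bar k)=s+\Big(1+\frac1{2\alpha}\Big)s\log\frac\kappa s\le\Big(1+\frac1{2\alpha}\Big)H(s,\kappa).
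$$

In both cases $\phi\lesssim H(s,k_*)/n$. ∎

**Lemma 6.1** *Let $\gamma$ be a random vector of dimension at most $d$, with $\|u^\top\gamma\|_{\psi_2}\le L$ for every unit vector $u$. Then*

$$
Z=\max_{t=0,1,\dots}\{\|\gamma\|_{(t)}-4L\sqrt{H(t,d)}\}
$$

*is nonnegative, and $\|Z\|_{\psi_2}\le CL$ for an absolute constant $C$.*

**Proof** Pad $\gamma$ with zeros to dimension $d$. The term $t=0$ is zero, and the terms with $t\ge d$ coincide. For $1\le t\le d$, take a $1/2$-net of size at most $5^t$ in the unit sphere of each $t$-dimensional coordinate subspace. The union of these nets has at most $5^te^{H(t,d)}$ elements, and $\|\gamma\|_{(t)}\le2\max u^\top\gamma$, the maximum being over this union. Since $H(t,d)\ge t$, for $y>0$ we have

$$
\mathbb P\{\|\gamma\|_{(t)}>4L\sqrt{H(t,d)}+2Ly\}\le2\cdot5^te^{-3H(t,d)-y^2}\le2e^{-t-y^2}.
$$

Summing over $t$ gives $\mathbb P(Z>2Ly)\le2e^{-y^2}$. ∎

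**Lemma 6.2** *There is $L=L(\varepsilon_0,K)$ such that, for all fixed unit vectors $u$, all fixed $v$ and all $0\le j\le J$,*

$$
\|u^\top(\hat\ell-\ell)\|_{\psi_2}\le L\tau,\qquad\|u^\top\{\Gamma_j(v)-\Sigma v\}\|_{\psi_2}\le L\|v\|N_j^{-1/2}.
$$

**Proof** The first bound follows from Proposition 2.1. For the second, we may assume $\|v\|=1$ by homogeneity. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3) gives, for unit vectors $u_1,u_2$,

$$
\mathbb P\{|u_1^\top(\hat\Sigma_j-\Sigma)u_2|>y\}\le2\exp\{-cN_j(y^2\wedge y)\}, \tag{18}
$$

where $c$ depends only on $K$. Put $\zeta=u^\top\{\Gamma_j(v)-\Sigma v\}$ and $\mathcal E=\{v^\top\hat\Sigma_jv\le2/\varepsilon_0\}$.

Suppose first that $0<y\le4/\varepsilon_0$. On $\mathcal E$ we have $\zeta=u^\top(\hat\Sigma_j-\Sigma)v$. On $\mathcal E^c$ we have $v^\top(\hat\Sigma_j-\Sigma)v>1/\varepsilon_0\ge y/4$. Thus (18) gives $\mathbb P(|\zeta|>y)\le4\exp(-c'N_jy^2)$, where $c'$ depends only on $(\varepsilon_0,K)$.

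Suppose next that $y>4/\varepsilon_0$. Since $|u^\top\Sigma v|\le1/\varepsilon_0<y/4$, the event $|\zeta|>y$ implies both $\mathcal E$ and $|u^\top\hat\Sigma_jv|>3y/4$. The Cauchy–Schwarz inequality then gives $u^\top\hat\Sigma_ju>9\varepsilon_0y^2/32$. As $u^\top\Sigma u<\varepsilon_0y^2/16$, it follows that

$$
u^\top(\hat\Sigma_j-\Sigma)u>7\varepsilon_0y^2/32>1 .
$$

By (18), this has probability at most $2\exp(-7c\varepsilon_0N_jy^2/32)$. So $\sqrt{N_j}\,\zeta$ has a sub-Gaussian tail over the whole range of $y$. ∎

**Lemma 6.3** *For fixed $v$, $j$ and $k$, there is $Z\ge0$ with $\|Z\|_{\psi_2}\le C$ such that, simultaneously for all $t$,*

$$
\|G_{jk}(v)-\Sigma^{[k]}v\|_{(t)}\le\|v\|N_j^{-1/2}\{4\sqrt3L\sqrt{H(t,k)}+Z\}.
$$

**Proof** By homogeneity, assume $\|v\|=1$. Put $\beta_h=\|v_{I_h^+}\|$, so that $\sum_h\beta_h^2\le3$. Blocks with $\beta_h=0$ contribute no error. On any other block $I_h$, write the error as $N_j^{-1/2}\beta_h\gamma_h$. By Lemma 6.2, $\gamma_h$ satisfies the hypothesis of Lemma 6.1 with $d=k$. Let $Z_h$ be the resulting variable.

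A set of size at most $t$ meets each block in at most $t$ points. Hence

$$
\sqrt{N_j}\,\|G_{jk}(v)-\Sigma^{[k]}v\|_{(t)}\le\Big(\sum_h\beta_h^2\|\gamma_h\|_{(t)}^2\Big)^{1/2}\le4\sqrt3L\sqrt{H(t,k)}+Z,
$$

where $Z^2=\sum_h\beta_h^2Z_h^2$. The variable $Z^2/3$ is a convex combination of zero and the $Z_h^2$. Convexity of the exponential therefore gives

$$
\|Z\|_{\psi_2}\le\sqrt3\max_h\|Z_h\|_{\psi_2}\le C .
$$

No independence between blocks is used. ∎

**Lemma 6.4** *Let $r\ge0$ be nondecreasing, with $r^2$ subadditive, and let $M\ge2$. Suppose that $\|f-w\|_{(t)}\le r(t)+g$ for all $t$, where $g\ge0$. Let $\hat U$ maximize $\|f_U\|^2-M^2r(|U|)^2$. Then, for any set $S$ of size $s$, with $\nu=\|w_{S^c}\|$,*

$$
r(|\hat U|)\le\frac{Mr(s)+\nu+g}{M-1},\qquad\|f_{\hat U}-w\|\le\frac M{M-1}\,g+2\nu+(M+3)r(s).
$$

**Proof** Write $\hat r=r(|\hat U|)$. Comparing $\hat U$ with $S$ gives

$$
M^2\hat r^2\le M^2r(s)^2+\|f_{\hat U\setminus S}\|^2\le M^2r(s)^2+(\nu+\hat r+g)^2 .
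$$

Taking square roots proves the first inequality.

Comparing $\hat U$ with $U=\hat U\cup S$ gives

$$
\|f_{S\setminus\hat U}\|^2\le M^2\{r(|U|)^2-\hat r^2\}\le M^2r(s)^2 .
$$

Since $f_{\hat U}-w=(f-w)_U-w_{U^c}-f_{S\setminus\hat U}$, we obtain

$$
\|f_{\hat U}-w\|\le\hat r+r(s)+g+\nu+Mr(s).
$$

Substituting the first inequality and using $M\ge2$ proves the second. ∎

**Lemma 6.5** *For integers $1\le t\le d$, there is a set $\mathcal V\subset\{0,\pm t^{-1/2}\}^d$ of unit vectors such that $\log|\mathcal V|\ge H(t,d)/15$ and $\|v-v'\|^2\ge1/2$ for distinct $v,v'\in\mathcal V$.*

**Proof** We use the Gilbert–Varshamov argument. Take $t$ disjoint groups of $\lfloor d/t\rfloor$ coordinates, and place one entry $\pm t^{-1/2}$ in each group. Such vectors correspond to words of length $t$ over an alphabet of size $Q=2\lfloor d/t\rfloor\ge\max(2,d/t)$. Words that differ in at least $t/4$ positions give vectors at squared distance at least $1/2$.

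Let $\mathcal V$ be a maximal family of words with this separation. A Hamming ball of radius $t/4$ contains at most $e^{0.57t}(Q-1)^{t/4}$ words, since the binary entropy of $1/4$ is below $0.57$ nats. Hence

$$
\log|\mathcal V|\ge t\{\log Q-\tfrac14\log(Q-1)-0.57\}\ge\tfrac t6\log Q,
$$

where the last step is checked separately for $Q=2$ and $Q\ge4$. Finally, $\log(ed/t)\le1+\log Q\le\frac52\log Q$. ∎
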